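# Robust Gaussian factor analysis in polynomial time, with nearly matching low-degree lower bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many observations a factor analysis needs if it must withstand outliers and be computable in polynomial time. The observations are independent, and their distribution lies within a small total variation distance $\varepsilon$ of a Gaussian model with $p$ variables and $k$ factors. Bounds on $k$, on $\varepsilon$ and on the conditioning of the correlation matrix are given. We estimate the covariance matrix with relative error $O(\varepsilon\log(1/\varepsilon))$ in every direction from $(p+\min(k^4,p^2))/\varepsilon^2$ observations, up to logarithmic factors. Neither identifiability nor strong factors are required, and Heywood cases are allowed. If the leverages of the variables are below a small constant, $\min(k^4,p^2)$ can be replaced by $k^2$, and we also recover the common part and all specific variances. Both sample sizes are optimal up to logarithmic factors in the sense of low-degree polynomial tests. In the same sense, an affine equivariant scatter estimator needs about $p^2/\varepsilon^2$ observations even when there are no factors. Such bounds are evidence of hardness, not a proof of it for all polynomial-time algorithms.

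## 1. Introduction

Factor analysis explains the covariances between $p$ variables by $k$ latent ones. Pison et al. [22] made it robust in two steps. They first compute an affine equivariant scatter matrix, the minimum covariance determinant (MCD) estimator, and then decompose it. Their first step makes no use of the factor model.

If computing time is unlimited, little is lost by ignoring the model. Matrix depth estimates any Gaussian covariance matrix at the rate $\sqrt{p/n}+\varepsilon$ in spectral norm, where $\varepsilon$ is the fraction of outliers [4]. In polynomial time the situation is different. The error $\varepsilon\log(1/\varepsilon)$ is reached with about $p^2/\varepsilon^2$ observations [7,8]. Even constant accuracy takes about $\varepsilon^2p^2$ observations with the best known method [6], and there is evidence that this quadratic growth is unavoidable [6,10].

Robust principal components can be computed from $O(p/\varepsilon^2)$ observations [13,14]. Their guarantees concern explained variance, and do not cover specific variances or directions of small variance. Recent work treats elliptical factor models [2,3] and statistical rates for constrained covariance matrices [21]. To our knowledge it was not known whether a general factor structure removes the quadratic barrier.

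In Section 2 we state that it does. For fixed $\varepsilon$ and up to logarithms, a sample of size $p$ suffices as long as $k\le p^{1/4}$. For models with small leverages this extends to $k\le p^{1/2}$. Section 3 describes our tools, one of which is the empirical influence function recommended in [22]. Section 4 treats small leverages and Section 5 treats arbitrary factor models. The main new point is that convex programming can confine the remaining effect of the outliers to a known subspace of dimension about $k^2$ and to $O(k)$ unknown variables.

Section 6 gives the lower bounds. They indicate that over the class of all $k$-factor models, ignoring the structure in the first step is harmless only from $k\approx\sqrt p$ onwards. The longer derivations are in the appendix.

## 2. The factor analysis model

Let $1\le k\le p$. We denote by $\mathcal F(k,\kappa)$ the set of positive definite matrices
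$$\Sigma=M+\Psi,\qquad M=\Lambda\Lambda',\quad \Lambda\in\mathbb R^{p\times k},\quad \Psi=\operatorname{diag}(\psi_1,\dots,\psi_p)\succeq0, \tag{2.1}$$
whose correlation matrix has smallest eigenvalue at least $1/\kappa$. When $\Psi\succ0$, the *leverage* $h_j$ of variable $j$ is the $j$th diagonal entry of the orthogonal projection $\Pi_\Lambda$ on the column space of $\Psi^{-1/2}\Lambda$. The average leverage is at most $k/p$.

The observations $x_1,\dots,x_n$ are independent, with a common distribution $H$ satisfying
$$d_{TV}\big(H,N_p(\mu,\Sigma)\big)\le\varepsilon. \tag{2.2}$$
This includes the gross error model $H=(1-\varepsilon)N_p(\mu,\Sigma)+\varepsilon H'$ with arbitrary $H'$. We measure errors by the metric
$$\Delta(S,\Sigma)=\min\{\rho:\ e^{-\rho}\Sigma\preceq S\preceq e^{\rho}\Sigma\},$$
which controls the relative error in the variance of every linear combination of the variables. For a failure probability $0<\beta<1/2$ we put
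$$\delta=\varepsilon\log(1/\varepsilon),\qquad \ell=\log\big(p\kappa/(\varepsilon\beta)\big).$$

In both theorems $\varepsilon_0$, $h_0$ and $C$ are positive absolute constants, $0<\varepsilon\le\varepsilon_0$, and the algorithm is given $k,\kappa,\varepsilon,\beta$.

**Theorem 1.** *Assume (2.2) with $\Sigma\in\mathcal F(k,\kappa)$, and let*
$$n\ge C\,\big(p+\min(k^4,p^2)\,\ell^6\big)/\varepsilon^2 .$$
*A randomized polynomial-time algorithm returns $\hat\Sigma$ with $\Delta(\hat\Sigma,\Sigma)\le C\delta$, with probability at least $1-\beta$. One can take $\hat\Sigma$ of the form (2.1) with at most $2k/\delta$ factors.*

**Theorem 2.** *Assume (2.2) with $\Sigma\in\mathcal F(k,\kappa)$, $\Psi\succ0$ and $\max_jh_j\le h_0$, and let*
$$n\ge C\,(p+k^2\ell^5)/\varepsilon^2 .$$
*A randomized polynomial-time algorithm returns $\hat\Lambda\in\mathbb R^{p\times k}$ and $\hat\Psi$ such that, with probability at least $1-\beta$,*
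$$\max_j|\hat\psi_j/\psi_j-1|\le C\delta,\qquad -C\delta\,\Sigma\preceq\hat\Lambda\hat\Lambda'-\Lambda\Lambda'\preceq C\delta\,\Sigma .$$

The following example shows what makes the general case harder.

**Example 1.** Let $v$ be a unit vector supported on a set $T$ of $k+1$ variables, and let $I_T$ be the projection on these coordinates. For $0<\theta<1$,
$$I-\theta vv'=\theta(I_T-vv')+(I-\theta I_T) \tag{2.3}$$
is a $k$-factor model in which one combination of a few variables has reduced variance (cf. [18]). Now add outliers from a one-factor model:
$$H_v=(1-\varepsilon)N(0,I-\theta vv')+\varepsilon N(0,I+\nu vv'),\qquad \nu=(1-\varepsilon)\theta/\varepsilon. \tag{2.4}$$
The moments of $H_v$ up to order three are those of $N(0,I)$. The set $T$ first shows up in the fourth moments, and this is the source of the term $k^4$.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and trace norms, and $\|X\|_{(s)}$ for the Euclidean norm of the $s$ entries of $X$ that are largest in absolute value. The positive, diagonal and off-diagonal parts of a symmetric matrix $X$ are $X_+$, $\operatorname{Diag}X$ and $\operatorname{Off}X$. For $X\succeq0$ we put $|v|_X^2=v'Xv$. The absolute constant $C$ may change from line to line, and $\varepsilon_0$ is chosen last.

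As is customary, we treat eigendecompositions and convex programs as solved exactly. Loosening the tolerances in our programs by a constant factor only changes the constants, so finite precision suffices.

## 3. The robust ingredients

Passing to $(x_{2i-1}-x_{2i})/\sqrt2$ and doubling $\varepsilon$, we may assume $\mu=0$. We couple the data with independent $x_i^0\sim N(0,\Sigma)$ so that $P(x_i\ne x_i^0)\le\varepsilon$, and call case $i$ *good* if $x_i=x_i^0$.

The sample is split into batches, and each estimation step uses a new batch. An event is *likely* if, given the earlier steps, it fails with probability at most $e^{-4\ell}$. We rely on $O(p\ell^2)$ likely events, so all of them occur with probability at least $1-\beta$.

In a batch of size $N\ge C\ell/\varepsilon^2$ it is likely that at most $2\varepsilon N$ cases are bad. For a given $v$ it is also likely that a fixed multiple $\hat s(v)$ of the median of the $(v'x_i)^2$ satisfies
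$$v'\Sigma v\le\hat s(v)\le(1+C\varepsilon)\,v'\Sigma v. \tag{3.1}$$
Both facts follow from Hoeffding's inequality. In particular we obtain a diagonal matrix $D_0$ with $\operatorname{Diag}\Sigma\preceq D_0\preceq2\operatorname{Diag}\Sigma$.

### 3.1. A convex set of scatter matrices

Outliers can inflate a variance at will, but they can hardly reduce it. Take one batch of size $N\ge C(p+\ell)/\varepsilon^2$. Let $\mathcal K$ be the convex set of all symmetric $S$ such that
$$\sum_iw_ix_ix_i'\preceq(1+C_0\delta)S\quad\text{for some } w\in[0,1/N]^N\text{ with }\sum_iw_i\ge1-2\varepsilon .$$

**Lemma 1.** *For a suitable constant $C_0$ and $\alpha=2C_0\delta$, it is likely that $\Sigma\in\mathcal K$ and that every $S\in\mathcal K$ satisfies $S\succeq(1-\alpha)\Sigma$.*

We reuse $\mathcal K$ throughout, which is why the term $p$ in our theorems carries no logarithm.

### 3.2. The empirical influence function

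Pison et al. [22] proposed to detect influential points by evaluating the classical influence function at a robust estimate. For the covariance matrix of centered data $z_i\in\mathbb R^q$ and a robust estimate $\Gamma_0$, this gives the values $z_iz_i'-\Gamma_0$. In high dimensions they have to be examined jointly, by comparing their scatter with its Gaussian value. The next lemma does so. It is a version of the filter of [7,8], combined with the sparse relaxation of [1].

**Lemma 2.** *Let $q\le p$ and $1\le s\le q^2$. Let $z_1,\dots,z_N$ be i.i.d. within total variation distance $\varepsilon$ of $N_q(0,\Gamma)$, where $\|\Gamma\|\le8$ and $N=\lceil C\min(s^2\ell^5,q^2\ell^3)/\varepsilon^2\rceil$. Suppose we are given $\rho\in[\delta,1]$ and $\Gamma_0\succeq0$ with $\|\Gamma_0-\Gamma\|\le8\rho$. Then we can compute in polynomial time a matrix $\hat\Gamma$ for which it is likely that*
$$\|\hat\Gamma-\Gamma\|_{(s)}\le C\sqrt{\delta\rho}.$$

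### 3.3. Improving an estimate

Both algorithms repeat a *halving step*. It turns a matrix $S$ with $\Delta(S,\Sigma)\le\rho\le1/2$ into a matrix $S_2$ with $\Delta(S_2,\Sigma)\le\rho/2$. Within such a step we put $\lambda=c\rho$, for a small absolute constant $c$. We require $\rho\ge C_1\delta$, with $C_1$ so large in terms of $c$ that $\alpha$ and the error in Lemma 2 are at most $\lambda$.

Each step first finds a matrix $S_1\in\mathcal K$ and a subspace $W$. Let the $q$ columns of $B$ form a basis of $W$ with $B'SB=I$. Lemma 2 with $z_i=B'x_i$, $\Gamma_0=I$ and $s=q^2$ gives $\hat\Gamma_W$ with $\|\hat\Gamma_W-B'\Sigma B\|_F\le\lambda$. We then impose the convex constraints
$$S_2\in\mathcal K,\qquad(1-\alpha)S_2\preceq S_1,\qquad\|B'S_2B-\hat\Gamma_W\|_F\le\lambda. \tag{3.2}$$
They are feasible because $\Sigma$ satisfies them. Every solution has
$$w'(S_2-\Sigma)w\le2\lambda|w|_S^2\quad(w\in W),\qquad(1-\alpha)(S_2-\Sigma)\preceq S_1-\Sigma+\alpha\Sigma. \tag{3.3}$$
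Since the error of $S_2$ is essentially one-sided, we need not estimate covariances between $W$ and the other directions.

**Lemma 3.** *Let $S_2\in\mathcal K$. Suppose that every $v$ with $|v|_S=1$ is a sum of at most three vectors $u$, each satisfying $|u|_S\le C'$ and $u'(S_2-\Sigma)u\le C'\lambda$. Then $\Delta(S_2,\Sigma)\le C''\lambda$, where $C''$ depends only on $C'$.*

*Proof.* By Lemma 1, $F=S_2-(1-\alpha)\Sigma\succeq0$, so $|\cdot|_F$ is a seminorm. Each summand has $|u|_F^2\le C'\lambda+2\alpha C'^2$. The triangle inequality gives $F\preceq9(C'+2C'^2)\lambda S$, and $S\preceq2\Sigma$. ∎

In our applications $C'$ does not depend on $c$, so a small $c$ yields $C''\lambda\le\rho/2$.

To obtain a starting value we use a decreasing ridge, as in spectral sparsification [16]. For a known diagonal $E\succ0$, the matrix $\Sigma+\sigma E$ is again a $k$-factor model. We get data for it by adding independent $N(0,\sigma E)$ noise, and the set $\mathcal K+\sigma E$ has both properties of Lemma 1. If $\Sigma\preceq\sigma_0E/2$, then $\sigma_0E$ is within distance $1/2$ of $\Sigma+\sigma_0E$. A halving step reduces the distance to $1/4$. Multiplying $\sigma$ by a factor in $[e^{-1/4},1]$ moves the target by at most $1/4$, so we can repeat. We call this *continuation*.

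## 4. Models with small leverages

### 4.1. Nearly known specific variances

**Proposition 1.** *Suppose we know a diagonal $D\succ0$ with $\Psi\preceq D\preceq(1+\eta)\Psi$. For $C_1(\delta+\eta)\le\rho\le1/2$ there is a halving step that uses $Ck^2\ell^3/\varepsilon^2$ new observations.*

*Proof.* We may assume $\eta\le\lambda$, and we rescale the variables so that $D=I$. Let $P$ project on the orthogonal complement of the $k$ leading eigenvectors of $S$.

The $(k+1)$th eigenvalue of $\Sigma$ is at most 1. Hence $PSP\preceq e^\rho P$ and $P\Sigma P\preceq e^{2\rho}P\preceq(1+4\rho)P$. Moreover $P\Sigma P-P\preceq PMP$ has at most $k$ positive eigenvalues. Therefore $\Sigma$ satisfies the convex constraints
$$S_1\in\mathcal K,\qquad\operatorname{tr}(PS_1P-P)_+\le4k\rho .$$
Take any solution $S_1$. Let $W$ be spanned by the kernel of $P$ and the eigenvectors of $PS_1P-P$ with eigenvalue above $\lambda$. Then $\dim W\le k+4k/c$. Choose $S_2$ by (3.2).

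Let $|v|_S=1$, and write $v=w+g$ with $w\in W$ and $g\perp W$. Since $\Sigma\succeq(1-\eta)I$ we have $S\succeq I/2$, so $|g|^2\le2$. Since $Pg=g$, we get $|g|_S\le2$ and $|w|_S\le3$. Finally,
$$g'(S_1-\Sigma)g\le(\lambda+\eta)|g|^2\le4\lambda .$$
Now (3.3) and Lemma 3 finish the proof. ∎

### 4.2. Proof of Theorem 2

We alternate between the common part and the specific variances, as in iterated principal factor analysis and in [24]. We maintain a diagonal $D$ and a known number $R$ with
$$\Psi\preceq D\preceq(1+R)\Psi, \tag{4.1}$$
and halve $R$ as long as $R\ge C_2\delta$. Let $a$ be a large constant and put $h_0=a^{-2}$. The constants $C$ in the inequalities below do not depend on $a$.

*Starting value.* Fix $j$, and let $v_{-j}$ denote $v$ with its $j$th entry set to zero. The vector $v^*=\psi_j^{1/2}\Psi^{-1/2}(I-\Pi_\Lambda)e_j/(1-h_j)$ satisfies
$$v^*_j=1,\qquad Mv^*=0,\qquad|v^*_{-j}|_\Psi^2=\frac{h_j\psi_j}{1-h_j}\le\frac{2\psi_j}{a^2},\qquad|v^*|_\Psi^2\le2\psi_j. \tag{4.2}$$
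Thus $\Sigma_{jj}\le|v^*|^2_{\operatorname{Diag}\Sigma}\le\kappa|v^*|_\Sigma^2\le2\kappa\psi_j$. So (4.1) holds for $D=D_0$ and $R=4\kappa$. It also follows that $\Sigma\preceq2\kappa p\Psi$.

*The common part.* Given (4.1), put
$$D_-=D/(1+R),\qquad E=RD_-,\qquad\eta=R/(1+aR).$$
Then $D_-\preceq\Psi\preceq D_-+E$, $E\preceq R\Psi$ and $\delta\le\eta\le1/a$. For every $\sigma\ge a$,
$$\Psi+\sigma E\preceq D+\sigma E\preceq(1+\eta)(\Psi+\sigma E).$$
We apply Proposition 1 with continuation from $\sigma_0=a+4\kappa p(1+R)/R$ down to $a$, and then keep halving. After $O(\ell)$ steps we have $\Delta(S,\Sigma+aE)\le2C_1\eta$.

Put $\hat M=S-aE-D_-$. Since $\eta(D+aE)\preceq2E$, we obtain
$$\pm(\hat M-M)\preceq C(\eta M+E). \tag{4.3}$$

*The specific variances.* For each $j$, let $v$ minimize
$$f(v)=v'\hat Mv+a|v_{-j}|_E^2\quad\text{subject to }v_j=1.$$
Put $m(u)^2=|u|_M^2+a|u|_E^2$. Then $|u|^2_{\eta M+E}\le m(u)^2/a$. For large $a$, (4.3) gives $u'\hat Mu+a|u|_E^2\ge m(u)^2/2$, so this is a strictly convex quadratic problem.

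Write $v=v^*+u$, where $u_j=0$. From $Mv^*=0$, (4.2), (4.3) and the Cauchy–Schwarz inequality,
$$0\ge f(v)-f(v^*)\ge\tfrac12m(u)^2-2|u'(\hat M-M)v^*|-2a|u'Ev^*_{-j}|\ge\tfrac12m(u)^2-C\,m(u)\sqrt{R\psi_j/a}.$$
Hence $m(u)^2\le CR\psi_j/a$, and consequently
$$v'Mv\le CR\psi_j/a,\qquad|v_{-j}|_E^2\le CR\psi_j/a^2 .$$
It follows that
$$v'\Sigma v-|v_{-j}|_{D_-}^2=\psi_j+v'Mv+|v_{-j}|^2_{\Psi-D_-}\in\big[\psi_j,\ (1+CR/a)\psi_j\big].$$
For large $a$ we also have $|v_{-j}|^2_{D_-}=|v_{-j}|_E^2/R\le\psi_j$, and so $v'\Sigma v\le(2+R)\psi_j$.

We replace $D_{jj}$ by $\hat s(v)-|v_{-j}|_{D_-}^2$, using one new batch for all $j$. By (3.1) the new value lies between $\psi_j$ and
$$\big(1+CR/a+C\varepsilon(2+R)\big)\psi_j\le(1+R/2)\psi_j,$$
provided that $a$ and $C_2$ are large. So $R$ has been halved.

*The output.* Take $D$ and $\hat M$ from the last round, in which $R<2C_2\delta$, and set $\hat\Psi=D$. By (4.3), $\pm(\hat M-M)\preceq C\delta(M+\Psi)$. Thus all eigenvalues of $D^{-1/2}\hat MD^{-1/2}$ are at least $-C\delta$, and at most $k$ of them exceed $C\delta$.

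Keep the positive parts of the $k$ largest eigenvalues and transform back. This defines $\hat\Lambda\hat\Lambda'$ and changes $\hat M$ by at most $C\delta D\preceq2C\delta\Sigma$. We used $O(\ell)$ rounds of $O(\ell)$ halving steps each, which gives the stated sample size. ∎

## 5. Arbitrary factor models

### 5.1. Separating the diagonal

In general $\Psi$ is not identified, but all except $O(k)$ of its entries can be approximated. To do so we split the variables into two groups, in the spirit of [12]. The exceptions are counted by a leave-one-out argument from [5].

**Lemma 4.** *Let $\Gamma=\Psi+L_0$, where $0\preceq\Psi\preceq2I$ is diagonal and $L_0$ is symmetric of rank at most $r$. Let $\Gamma_0$ be symmetric with $\|\Gamma_0-\Gamma\|\le\xi$. From $\Gamma_0$ and $r$, a randomized polynomial-time procedure computes a diagonal matrix $0\preceq D\preceq2I$ such that, with probability at least $1/2$, at most $17r$ singular values of $\Gamma_0-D$ exceed $6\xi$.*

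When $\xi$ is known the conclusion can be checked, so $C\ell$ repetitions make success likely.

### 5.2. The halving step

**Proposition 2.** *For every positive definite $\Sigma$ of the form (2.1) and $C_1\delta\le\rho\le1/2$, there is a halving step that uses $C\min(k^4,p^2)\ell^5/\varepsilon^2$ new observations.*

*Proof. Step 1: scaling.* As in Guttman's image analysis [11], rescale the variables so that $S^{-1}$ has unit diagonal. Then $(\Sigma^{-1})_{jj}\in[1/2,2]$.

The numbers $\psi_j(\Sigma^{-1})_{jj}$ are at most 1 because $\Psi\preceq\Sigma$, and their sum is $p-\operatorname{tr}(\Sigma^{-1}M)\ge p-k$. Hence all $\psi_j\le2$, and all but $2k$ of them are at least $1/4$. So $\Sigma$ has at most $3k$ eigenvalues outside $[1/4,2]$, and $S$ has at most $3k$ outside $[1/8,4]$.

Let $P$ be the spectral projection of $S$ for $[1/8,4]$, and let $\Pi=I-P$. Put $\Gamma=P\Sigma P$ and $\Gamma_0=PSP$. Then $\|\Gamma\|\le8$ and $\|\Gamma_0-\Gamma\|\le\xi:=8\rho$. The matrix
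$$L_0=\Gamma-\Psi=PMP-\Pi\Psi-P\Psi\Pi$$
has rank at most $r=7k$.

*Step 2: the exceptional variables.* Take $D$ from Lemma 4, and let $L$ be the best symmetric approximation of rank at most $17r$ to $\Gamma_0-D$. Then $\|L\|\le4$, and $X=\Gamma-D-L$ has $\|X\|\le7\xi$. Put $Z=\operatorname{Off}X=\operatorname{Off}(\Gamma-L)$.

For a uniformly random subset $A$ of the variables we have $Z=2\,\mathbb E(X_{A,A^c}+X_{A^c,A})$, with the blocks padded by zeros. Each of these blocks is also a block of $L_0-L$, so it has rank at most $18r$. Therefore
$$\|Z\|_*\le4\cdot18r\cdot7\xi=:C_3k\rho .$$

Consider the diagonal matrix
$$D_*=\operatorname{Diag}(\Gamma-L)-\Psi=L_0-L-Z.$$
Its entries are at most 12. Its $(18r+i)$th singular value is at most the $i$th singular value of $Z$, hence at most $C_3k\rho/i$. So the unknown set $T=\{j:|(D_*)_{jj}|>\lambda\}$ has at most $t=18r+\lceil C_3k/c\rceil$ elements.

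*Step 3: a first convex program.* Apply Lemma 2 to $z_i=Px_i$ with $s=\min(t^2,p^2)$. This gives $\hat\Gamma$ with $\|\hat\Gamma-\Gamma\|_{(s)}\le\lambda$. Choose $S_1$ subject to
$$S_1\in\mathcal K,\qquad\|PS_1P-\hat\Gamma\|_{(s)}\le\lambda,\qquad\|\operatorname{Off}(PS_1P-L)\|_*\le C_3k\rho .$$
Again $\Sigma$ is feasible. With $Z_1=\operatorname{Off}(PS_1P-L)$ we have
$$PS_1P-\Psi=\operatorname{Diag}(PS_1P-\Gamma)+D_*+L+Z_1\preceq3\lambda I+12I_T+L_++(Z_1)_+ .$$
If $g$ vanishes on $T$, then $I_TPg=-I_T\Pi g$. Since $\Sigma\succeq\Psi$, every such $g$ satisfies
$$(Pg)'(S_1-\Sigma)(Pg)\le3\lambda|g|^2+g'Gg,\qquad G=12\Pi+P\big(L_++(Z_1)_+\big)P. \tag{5.1}$$
The matrix $G\succeq0$ is known. Using $\log\det(I+G_1+G_2)\le\log\det(I+G_1)+\operatorname{tr}G_2$ for $G_1,G_2\succeq0$, we find
$$\log\det(I+G/\lambda)\le(3k+17r)\log(1+12/\lambda)+C_3k/c\le Ck\ell. \tag{5.2}$$

*Step 4: removing variables of high leverage.* The leading eigenvectors of $G$ may be nearly supported on $T$, which would make the decomposition in Step 5 unstable. We prevent this by a peeling procedure similar to that of [17].

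Start with $K=\{1,\dots,p\}$. While some diagonal entry $\gamma_j$ of $G_{KK}(G_{KK}+\lambda I)^{-1}$ exceeds $1/(4t)$, remove $j$ from $K$. By Cramer's rule, a removal multiplies $\det(I+G_{KK}/\lambda)$ by $1-\gamma_j\le e^{-1/(4t)}$. This determinant stays at least 1, so by (5.2) the set $J$ of removed variables has $|J|\le Ck^2\ell$.

Let $U\subset\mathbb R^K$ be spanned by the eigenvectors of the final $G_{KK}$ with eigenvalue above $\lambda$. By (5.2), $\dim U\le Ck\ell$. The projection on $U$ satisfies $\Pi_U\preceq2G_{KK}(G_{KK}+\lambda I)^{-1}$, so its diagonal entries are at most $1/(2t)$. Hence
$$|\Pi_Uy|^2\le|y|^2/2\quad\text{for all }y\text{ supported on }T\cap K. \tag{5.3}$$

*Step 5: a second convex program.* Let
$$W=\operatorname{range}\Pi+P(\mathbb R^J+U),\qquad\dim W\le\min(p,Ck^2\ell).$$
Choose $S_2$ subject to (3.2) and $\|PS_2P-\hat\Gamma\|_{(s)}\le\lambda$. The matrix $\Sigma$ satisfies all these constraints.

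Let $|v|_S=1$ and $b=Pv$, so that $|b|^2\le8$. Write $b=b_J+u+y+g$. Here $u\in U$ and $y\in\mathbb R^{T\cap K}$ are such that $u+y$ is the orthogonal projection of $b_K$ on $U+\mathbb R^{T\cap K}$. Then $|g|^2\le8$, and (5.3) gives
$$|y|^2\le2|(I-\Pi_U)y|^2=2|(I-\Pi_U)(u+y)|^2\le16 .$$
Since $Pb=b$, we have
$$v=w+Py+Pg,\qquad w=\Pi v+P(b_J+u)\in W.$$
From $PSP\preceq4I$ we get $|Py|_S\le8$ and $|Pg|_S\le6$, and therefore $|w|_S\le15$. It remains to bound the quadratic form $S_2-\Sigma$ at the three summands.

- At $w$ it is at most $450\lambda$, by (3.3).
- At $Py$ it equals $y'(PS_2P-\Gamma)y\le2\lambda|y|^2\le32\lambda$, because $yy'$ has at most $s$ nonzero entries.
- The vector $g\in\mathbb R^K$ vanishes on $T$ and is orthogonal to $U$, so $g'Gg\le\lambda|g|^2$. By (5.1) and (3.3), the form at $Pg$ is at most $(32\lambda+72\alpha)/(1-\alpha)\le208\lambda$.

None of these constants depends on $c$, so Lemma 3 applies. By Lemma 2, the batches of Steps 3 and 5 have size at most $C\min(k^4,p^2)\ell^5/\varepsilon^2$. ∎

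### 5.3. Proof of Theorem 1

We have $D_0/(2\kappa)\preceq\Sigma\preceq pD_0$. Apply Proposition 2 with continuation, taking $E=D_0$ and going from $\sigma=2p$ to $\sigma=1/(8\kappa)$. The last target is within distance $1/4$ of $\Sigma$, so we may pass to $\sigma=0$ and keep halving. After $O(\ell)$ steps in all, $\Delta(S,\Sigma)\le C_1\delta$.

To obtain a factor model, find a diagonal $\tilde\Psi\succeq0$ and a matrix $\tilde M\succeq0$ with
$$\Delta(\tilde M+\tilde\Psi,S)\le C_1\delta,\qquad\operatorname{tr}(S^{-1}\tilde M)\le2k .$$
The true pair $(\Psi,M)$ satisfies these convex constraints. Discard the eigenvalues of $S^{-1/2}\tilde MS^{-1/2}$ that are below $\delta$. This changes $\tilde M$ by at most $\delta S$ and leaves at most $2k/\delta$ factors. ∎

## 6. Lower bounds

The term $p$ is needed by any estimator. Let $\theta\le1/4$ and let $p$ be large. There are exponentially many vectors $v\in\{\pm p^{-1/2}\}^p$ with pairwise $|v'\tilde v|\le1/2$. The one-factor models $I+4\theta vv'$ have leverages $1/p$ and mutual distance at least $\theta$. Each has Kullback–Leibler divergence at most $4\theta^2$ from $N(0,I)$. By Fano's inequality, an error below $\theta/2$ requires $n\ge p/(C\theta^2)$.

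For the other terms we use the low-degree method (see [19]). For two distributions $\mathbb P$ and $\mathbb Q$ of the whole sample, put
$$\operatorname{Adv}_d=\sup_f\frac{|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|}{\sqrt{\operatorname{Var}_{\mathbb Q}f}},$$
where $f$ ranges over the nonconstant polynomials of degree at most $d$. If $\operatorname{Adv}_d\to0$ for a degree that grows faster than $\log p$, this is commonly taken as evidence that no polynomial-time test exists. It is not a proof, and exceptions are known [15].

**Theorem 3.** *Let $2\varepsilon\le\theta\le1/4$ and $n\ge\varepsilon^{-2}$. Suppose that an estimator satisfies $\Delta(\hat\Sigma,\Sigma)<\theta/2$ with probability at least $1-\beta$ under every $H=(1-\varepsilon)N(0,\Sigma)+\varepsilon H'$, in one of the following settings.*

*(a) $\Sigma$ ranges over $\mathcal F(k,2)$. Put $b=\min(k^2,p)$.*

*(b) $k\le h_0p/2$, and $\Sigma$ ranges over the models in $\mathcal F(k,2)$ with leverages at most $h_0$. Put $b=k$.*

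*(c) $\Sigma=I$ and $\hat\Sigma$ is affine equivariant. Put $b=p$.*

*Then comparing $\hat\Sigma$ with a fixed matrix gives a test, with both error probabilities at most $\beta$, between two distributions $\mathbb P$ and $\mathbb Q$ that do not depend on the estimator and satisfy*
$$\operatorname{Adv}_d^2\le\frac{16\,n\,\theta^4d^4}{\varepsilon^2b^2} \tag{6.1}$$
*whenever the right-hand side is at most 1.*

*Proof.* Under $\mathbb Q$ the sample comes from $N(0,I)$. Under $\mathbb P$ we draw a unit vector $v$ and then sample from $H_v$ of (2.4). Since $\Delta(I-\theta vv',I)\ge\theta$, the test rejects $\mathbb Q$ when $\Delta(\hat\Sigma,I)\ge\theta/2$. Let $\pi(q,s)$ be the uniform distribution on the vectors in $\mathbb R^q$ with $s$ entries $\pm s^{-1/2}$ and all other entries zero.

In (a), take $v\sim\pi(p,\min(k+1,p))$ and use (2.3).

In (c), take $v\sim\pi(p,p)$. By equivariance, the guarantee at $\Sigma=I$ holds at every positive definite $\Sigma$.

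In (b), let $B$ have $k$ orthonormal columns that are constant on disjoint supports of $\lfloor p/k\rfloor$ variables. Take $v=Bu$ with $u\sim\pi(k,k)$, and multiply all data by $(I+BB')^{1/2}$. This changes neither $\Delta$ nor $\operatorname{Adv}_d$. The uncontaminated covariance matrices become $I+BB'$ and $I+B(I-2\theta uu')B'$, and the test compares $\hat\Sigma$ with the former. Both lie in $\mathcal F(k,2)$ and have leverages at most $2k/p$.

The bound (6.1) is derived in the appendix. ∎

Take $\theta$ to be a large multiple of $\delta$, and $d$ a power of $\log p$. Up to logarithmic factors, the three thresholds for $n$ are then $\min(k^4,p^2)/\varepsilon^2$, $k^2/\varepsilon^2$ and $p^2/\varepsilon^2$. Together with the Fano bound, the first two match Theorems 1 and 2.

Hiding a direction behind three matching moments is due to [10]. Part (c) is the known bound for unstructured matrices [6,10] combined with equivariance. Sparse hidden directions gave a quartic bound for mean estimation in [9]. The new observation is that these constructions fit inside the factor model and meet our upper bounds.

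**Example 2.** Suppose that an affine equivariant estimator, such as an approximate MCD, does not notice the outliers in $H_v$ and returns a matrix close to $I$. Multiply the data by $(I-\theta vv')^{-1/2}$. The good observations now have independent standard normal components, but the estimate is close to $I+\theta(1-\theta)^{-1}vv'$. So the first step hands the second step a factor that does not exist.

## 7. Discussion

In high dimensions there is a computational reason to use the factor model already when dealing with the outliers. For fixed $\varepsilon$ and up to logarithms, our sample size over all $k$-factor models is $p$ until $k=p^{1/4}$. It then grows as $k^4$, and reaches the unstructured value $p^2$ at $k=p^{1/2}$. The quartic growth is caused by variables of high leverage, as in Example 1. Without them the sample size is $p+k^2$.

Our algorithms solve large semidefinite programs and are not yet meant as practical procedures. The constants $\varepsilon_0$ and $h_0$ are small, so we do not claim a high breakdown value. The proofs use Gaussian good observations and independent batches. They do not cover other elliptical distributions, or outliers that are chosen after inspecting the whole sample. We also do not know whether the logarithmic dependence on $\kappa$ is necessary.

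## Appendix

### A.1. Proof of Lemma 1

By equivariance we may take $\Sigma=I$. For a unit vector $v$ let $\zeta_i=(v'x_i^0)^2$, and choose $y_0=C\log(1/\varepsilon)$ so that $\mathbb E(\zeta_i-y_0)_+\le\varepsilon$. By Bernstein's inequality, except with probability $4e^{-N\varepsilon^2/C}$, the average of the $\zeta_i$ is within $\varepsilon$ of 1 and the average of the $(\zeta_i-y_0)_+$ is at most $2\varepsilon$.

For every $u\in[0,1/N]^N$ of total mass at least $1-4\varepsilon$, we then have $\sum_i(1/N-u_i)\zeta_i\le4\varepsilon y_0+2\varepsilon$. A union bound over a $1/4$-net of at most $9^p$ unit vectors gives
$$\Big\|\sum_iu_ix_i^0x_i^{0\prime}-I\Big\|\le C_0\delta\quad\text{for all such }u .$$
Giving weight $1/N$ to the good cases and zero to the others shows that $I\in\mathcal K$. If $S\in\mathcal K$ with weights $w$, then dropping the bad cases leaves mass at least $1-4\varepsilon$. Hence $(1+C_0\delta)S\succeq(1-C_0\delta)I$. ∎

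### A.2. Proof of Lemma 2

We view $q\times q$ matrices as vectors in $\mathbb R^{q^2}$. Let $V$ and $V_0$ be the covariance matrices of $zz'$ under $N(0,\Gamma)$ and $N(0,\Gamma_0)$. Since $V$ maps $X$ to $\Gamma(X+X')\Gamma$, we have $\|V\|\le C$ and $\|V-V_0\|\le C\rho$. Put
$$\tau=\rho+\delta^2/\varepsilon,\qquad\mathcal Q=\Big\{Q\succeq0:\ \operatorname{tr}Q\le1,\ \sum_{i,j}|Q_{ij}|\le s\Big\}.$$
The set $\mathcal Q$ contains $uu'$ for every unit vector $u$ with at most $s$ nonzero entries. Hence $\|Y\|_{(s)}\le\max_{Q\in\mathcal Q}|Y|_Q$.

*The uncontaminated sample.* Let $Y_i^0=z_i^0z_i^{0\prime}-\Gamma$, and write $\|\cdot\|_r$ for $L_r$ norms. By Gaussian hypercontractivity, $\|u'Y_i^0\|_r\le Cr$ for unit $u$ and $r\ge2$. Therefore $\||Y_i^0|_Q^2\|_r\le Cr^2$. Taking $r=\log(1/\varepsilon)$ shows that $\mathbb E(|Y_i^0|_Q^2-y_0)_+\le\varepsilon$ for $y_0=C\log^2(1/\varepsilon)$.

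Now take $r=10\ell$, so that a maximum over $N$ or $q^4$ variables costs only a constant factor in $L_r$. Let $\Xi=N^{-1}\sum_i\sigma_iY_i^0Y_i^{0\prime}$, with independent random signs $\sigma_i$. We bound $\sup_Q|\operatorname{tr}Q\Xi|$ in two ways.

First, it is at most $s$ times the largest absolute entry of $\Xi$. By Khintchine's inequality, its $L_r$ norm is therefore at most $Csr^{5/2}/\sqrt N$.

Second, it is at most $\|\Xi\|$. Rudelson's inequality [23, Lemma 3.5] states that for fixed vectors $y_1,\dots,y_N$ and $r$ at least the logarithm of their number and dimension,
$$\Big\|\,\big\|\textstyle\sum_i\sigma_iy_iy_i'\big\|\,\Big\|_r\le C\sqrt r\,\max_i|y_i|\,\big\|\sum_iy_iy_i'\big\|^{1/2}.$$
We have $\|\max_i|Y_i^0|\|_{2r}\le Cqr$. With Cauchy–Schwarz and symmetrization, the number $\chi=\|\,\|\Xi\|\,\|_r$ thus satisfies $\chi\le Cqr^{3/2}N^{-1/2}(\|V\|+2\chi)^{1/2}$. So $\chi\le Cqr^{3/2}/\sqrt N$ whenever this bound is at most 1.

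For our $N$, one of the two bounds is a small multiple of $\varepsilon$. Let $\varphi$ be 1-Lipschitz with $\varphi(0)=0$. By symmetrization and contraction [20, Lemma 6.3 and Theorem 4.12],
$$\Big\|\sup_Q\Big|\frac1N\sum_i\varphi(|Y_i^0|_Q^2)-\mathbb E\varphi(|Y_1^0|_Q^2)\Big|\Big\|_r\le4\Big\|\sup_Q|\operatorname{tr}Q\Xi|\Big\|_r .$$
We use this for $\varphi(y)=y$ and $\varphi(y)=(y-y_0)_+$. In addition, the sample mean $\bar Y^0$ has $\sup_Q|\bar Y^0|_Q\le\sqrt s\max_j|\bar Y^0_j|$, whose $L_r$ norm is at most $C\sqrt{s}\,r^{3/2}/\sqrt N$. By Markov's inequality it is likely that, for all $Q\in\mathcal Q$,
$$|\bar Y^0|_Q\le\varepsilon,\qquad\Big|\frac1N\sum_i|Y_i^0|_Q^2-\operatorname{tr}QV\Big|\le\varepsilon,\qquad\frac1N\sum_i(|Y_i^0|_Q^2-y_0)_+\le2\varepsilon. \tag{A.1}$$
For all $u\in[0,1/N]^N$ of mass at most $4\varepsilon$, the last bound and Cauchy–Schwarz give
$$\sum_iu_i|Y_i^0|_Q^2\le C\tau,\qquad\Big|\sum_iu_iY_i^0\Big|_Q\le C\sqrt{\varepsilon\tau}. \tag{A.2}$$

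*The filter.* Start with weights $w_i=1/N$. Let $m$ be the weighted mean of the $Y_i=z_iz_i'-\Gamma_0$, and maximize over $\mathcal Q$ the linear function
$$g(Q)=\sum_iw_i|Y_i-m|_Q^2-\operatorname{tr}QV_0 .$$
If the maximum is at most $C_4\tau$, for a large constant $C_4$, return $\hat\Gamma=\Gamma_0+m$.

Otherwise take a maximizer $Q$, and order the cases of positive weight by decreasing score $t_i=|Y_i-m|_Q^2$. Let $\mathcal I$ be the shortest initial segment with weight at least $2\varepsilon$. Its weight is at most $3\varepsilon$. For $i\in\mathcal I$ multiply $w_i$ by $1-t_i/\max_{j\in\mathcal I}t_j$, and repeat. Each round sets a weight to zero, so there are at most $N$ rounds.

*Analysis.* The weights do not depend on the centering of the $Y_i$. We therefore center them at $\Gamma$, so that the final $m$ is $\hat\Gamma-\Gamma$.

We claim that the good cases never lose more weight than the bad ones. Suppose this holds so far. Then the weights of the good cases differ from uniform weights on the uncontaminated sample by mass at most $4\varepsilon$. By (A.1) and (A.2),
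$$\Big|\sum_{\rm good}w_iY_i\Big|_Q\le C\sqrt{\varepsilon\tau},\qquad\Big|\sum_{\rm good}w_i|Y_i|_Q^2-\operatorname{tr}QV_0\Big|\le C\tau .$$
Let $b(Q)=\sum_{\rm bad}w_i|Y_i-m|_Q^2$. From $\sum_iw_i(Y_i-m)=0$ and Cauchy–Schwarz we get
$$|m|_Q^2\le C\varepsilon\big(\tau+b(Q)\big). \tag{A.3}$$
Expanding the good terms of $g(Q)$ now gives $|g(Q)-b(Q)|\le C\tau+b(Q)/2$.

If the filter stops, then $b(Q)\le2(C_4+C)\tau$ for all $Q$. By (A.3) and $\varepsilon\tau\le2\delta\rho$, the asserted error bound follows.

If it does not stop, the maximizer has $b(Q)\ge\frac23(C_4-C)\tau$. By (A.2) and (A.3), for large $C_4$ the good cases contribute at most $C\tau+6\varepsilon|m|_Q^2\le b(Q)/2$ to $\sum_{\mathcal I}w_it_i$. The whole sum is at least $b(Q)$, because $\mathcal I$ holds the highest scores and has at least as much weight as the bad cases. So the bad cases lose at least as much weight in this round as the good ones, which proves the claim. ∎

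### A.3. Proof of Lemma 4

Let $A$ be a uniformly random subset of the variables. In $\mathbb R^A$, let $P_A$ project on the orthogonal complement of the (at most) $r$ leading left singular vectors of $(\Gamma_0)_{A,A^c}$. The block $\Gamma_{A,A^c}=(L_0)_{A,A^c}$ has rank at most $r$. Hence
$$\|P_A(\Gamma_0)_{A,A^c}\|\le\xi,\qquad\|P_A(L_0)_{A,A^c}\|\le2\xi .$$
All but at most $2r$ indices $j\in A$ have $(P_A)_{jj}\ge1/2$. For these we put
$$d_j=\big(P_A(\Gamma_0)_{A,A}\big)_{jj}\big/(P_A)_{jj},$$
and for the others $d_j=0$.

For a set $K\ni j$, let $h_j(K)$ be the $j$th diagonal entry of the projection in $\mathbb R^K$ on the row space of $(L_0)_{\cdot,K}$. Suppose that $j\in A$ and $h=h_j(A^c\cup\{j\})\le1/2$. Project $e_j$ on the kernel of $(L_0)_{\cdot,A^c\cup\{j\}}$ and divide by $1-h$. The result has $j$th entry 1, and its other entries have squared norm $h/(1-h)\le1$. So column $j$ of $L_0$ is a combination of the columns in $A^c$, with a coefficient vector of norm at most 1. It follows that
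$$\big|P_A\big((\Gamma_0)_{A,A}e_j-\psi_je_j\big)\big|\le2\xi+\xi .$$
If also $(P_A)_{jj}\ge1/2$, the inner product with $P_Ae_j$ yields $|d_j-\psi_j|\le3\sqrt2\,\xi\le5\xi$.

Moving $j$ from one group to the other preserves probabilities. Therefore
$$\sum_jP\big(j\in A,\ h_j(A^c\cup\{j\})>\tfrac12\big)=\mathbb E\,\#\{j\in A^c:h_j(A^c)>\tfrac12\}\le2r,$$
since the $h_j(A^c)$ add up to at most $r$.

Define $d_j$ for $j\in A^c$ in the same way with the groups exchanged, and truncate all $d_j$ to $[0,2]$. The expected number of $j$ with $|d_j-\psi_j|>5\xi$ is at most $8r$. With probability at least $1/2$ there are at most $16r$ of them. In that case, with $D=\operatorname{diag}(d_j)$, the matrix $\Gamma_0-D=L_0+(\Psi-D)+(\Gamma_0-\Gamma)$ is the sum of a matrix of rank at most $17r$ and a matrix of norm at most $6\xi$. ∎

### A.4. Derivation of (6.1)

Let $v,\tilde v\sim\pi(q,s)$ be independent, and let $O$ be the size of the intersection of their supports. The factorial moments of $O$ are at most those of a Poisson variable with mean $s^2/q$, so $\mathbb EO^m\le(s^2/q+m)^m$. Given $O$, the quantity $s\,v'\tilde v$ is a sum of $O$ random signs. Hence
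$$\mathbb E(v'\tilde v)^{2m}\le(2m/s^2)^m\,\mathbb EO^m\le(4m^2/b)^m,$$
because $b\le\min(q,s^2)$ in all three settings.

Let $a_j$ be the expectation under $H_v$ of the $j$th orthonormal Hermite polynomial at $v'x$. Then $a_0=1$, the odd $a_j$ vanish, and
$$a_{2i}=\frac{\sqrt{(2i)!}}{2^i\,i!}\big[(1-\varepsilon)(-\theta)^i+\varepsilon\nu^i\big].$$
Thus $a_2=0$ and $|a_{2i}|\le2\varepsilon\nu^i$ for $i\ge2$.

The component of $x$ orthogonal to $v$ is standard Gaussian and independent of $v'x$. So the multivariate Hermite polynomial with multi-index $\gamma$ has expectation $a_{|\gamma|}\sqrt{|\gamma|!/\gamma!}\;v^\gamma$. Parseval's identity and the multinomial theorem give
$$\operatorname{Adv}_d^2=\sum_{1\le j_1+\dots+j_n\le d}a_{j_1}^2\cdots a_{j_n}^2\;\mathbb E(v'\tilde v)^{j_1+\dots+j_n}\le\Big(1+4\varepsilon^2\sum_{i\ge2}y^i\Big)^n-1,$$
where $y=\nu^2d^2/b$.

Let $\omega\le1$ be the right-hand side of (6.1). Since $\nu\le\theta/\varepsilon$, we have $16n\varepsilon^2y^2\le\omega$. As $n\varepsilon^2\ge1$, this implies $y\le1/4$. We conclude that
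$$\operatorname{Adv}_d^2\le\exp(8n\varepsilon^2y^2)-1\le e^{\omega/2}-1\le\omega .\qquad∎$$
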